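# An elementary proof of the error bound for de-biased low-rank projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Foucart, Needell, Plan and Wootters bounded the weighted error of de-biased low-rank projection for matrix completion with an arbitrary fixed sampling pattern. We give a short, self-contained proof of their theorem, with the same hypotheses, constants and probability. The sampling error is controlled by the rank of the entrywise product of the unknown matrix and the estimation error. The noise is controlled by counting one set of walks in two ways. The proof needs neither the max norm nor any matrix concentration theorem.

## 1. INTRODUCTION

Matrix completion asks for an estimate of a low-rank matrix from some of its entries. A basic method, analyzed for random samples by Keshavan, Montanari and Oh,[1] puts zeros in the missing positions and takes a nearest matrix of the right rank. Foucart, Needell, Plan and Wootters[2] studied this method for deterministic, non-uniform samples. Their main theorem [2, Theorem 2.1] says that if the sampling pattern is close to a positive rank-one matrix $W$, then the output is close to the entrywise product of $W$ and the unknown matrix. Entrywise division by $W$ therefore corrects the bias. Their paper also analyzes two max-norm estimators, which we do not consider.

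The proof in [2] rests on four outside results:

- Mirsky's theorem, by which a best low-rank approximation in Frobenius norm is also best in operator norm;
- a bound on the max norm of a low-rank matrix, which comes from John's ellipsoid theorem;[3]
- the Hadamard product inequality of Ando, Horn and Johnson;[4]
- the tail bound for matrix Gaussian series, which comes from Lieb's concavity theorem.[5]

A sequel with Pathak[6] treats a differently weighted estimator, and again quotes the max-norm and Gaussian series bounds. Lighter proofs of these two inputs are known. Lee, Shraibman and Špalek[7] avoid John's theorem by comparing the nuclear and Frobenius norms of a matrix with rescaled rows and columns. The Gaussian series bound follows from the matrix Khintchine inequality, which Tropp [8, Proposition 7.1] proves using Gaussian integration by parts and a trace inequality for noncommuting matrices. With these substitutions, the argument still needs Mirsky's theorem, an operator-norm estimate for Hadamard products, and the trace inequality.

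In this work, we dispense with all three. We expand the least-squares inequality that defines the estimate, and move the unknown matrix across an inner product, from the sampling pattern to the error. If the unknown matrix has rank $r$, its entrywise product with the error has rank at most $2r^2$. The Cauchy–Schwarz inequality then gives exactly the constant of [2]. For the noise, we use the fact that a walk has at most one choice at any step that must reuse a specified edge.

The ingredients have precedents. Starting from the least-squares inequality is standard in reduced-rank estimation.[9] Our rank argument is that of Lee, Shraibman and Špalek,[7] with the estimation error in place of their rank-one scaling matrix. Chen and Li [10, Lemma 4.4] also test a centered sampling pattern against the entrywise product of two low-rank matrices, and bound the result by row norms of their factors. Bounding Gaussian trace moments one pairing at a time is Buchholz's approach to the matrix Khintchine inequality.[11] Here his operator estimate reduces to a count of closed walks, as in the classical moment method. A finer count, due to Bandeira and van Handel,[12] gives a sharper noise estimate than the theorem requires. Our contribution is the direct proof assembled from these ideas.

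### 1.1 Model

Let $M\in\mathbb R^{d_1\times d_2}$ have rank $r$, and put $\gamma:=\max_{i,j}|M_{i,j}|$ and $d:=d_1+d_2$. Fix a set $\Omega\subset\{1,\dots,d_1\}\times\{1,\dots,d_2\}$ of observed positions, with indicator matrix $\mathbf 1_\Omega$. Write $\circ$ for the Hadamard (entrywise) product, and $X_\Omega:=\mathbf 1_\Omega\circ X$. The data are

$$Y_\Omega=M_\Omega+Z_\Omega,$$

where the entries of $Z$ are independent $N(0,\sigma^2)$ variables. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle:=\sum_{i,j}A_{i,j}B_{i,j}$.

### 1.2 Computable parameters

Fix any rank-one matrix $W\in\mathbb R^{d_1\times d_2}$ with positive entries. The first parameter is its distance from the sampling pattern,

$$\lambda:=\|\mathbf 1_\Omega-W\|.$$

The second, $\nu$, is the largest Euclidean norm of a row or column of $\mathbf 1_\Omega$. We regard $\Omega$ as the edge set of a bipartite graph whose $d$ vertices are the rows and columns. The maximum degree of this graph is $\nu^2$.

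## 2. MAIN RESULT

Choose any minimizer

$$\hat M_0\in\operatorname*{arg\,min}_{\operatorname{rank}(X)\le r}\|X-Y_\Omega\|_F, \tag{1}$$

and define the de-biased estimate by $(\hat M_{debias})_{i,j}:=(\hat M_0)_{i,j}/W_{i,j}$.

**Theorem 2.1 (Low-rank projection; Foucart, Needell, Plan and Wootters[2]).** *In the setting of Sections 1.1 and 1.2, the bound*

$$\big\|W\circ(\hat M_{debias}-M)\big\|_F=\big\|\hat M_0-W\circ M\big\|_F\le 2\sqrt2\,r\lambda\gamma+4\sqrt2\,\sqrt r\,\nu\sigma\sqrt{\log d}$$

*holds with probability at least $1-1/d$.*

**Remark 1 (Constrained projection).** *Our proof uses only that $\hat M_0$ has rank at most $r$ and is no farther from $Y_\Omega$ in Frobenius norm than $W\circ M$ is. The bound therefore survives if we add to (1) any constraint that $W\circ M$ satisfies, such as nonnegativity when $M$ is nonnegative. Mirsky's theorem does not cover such constrained minimizers.*

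## 3. PROOFS

### 3.1 Proof of Theorem 2.1

Any two matrices $A,B$ of the same size satisfy

$$\operatorname{rank}(A\circ B)\le\operatorname{rank}(A)\operatorname{rank}(B), \tag{2}$$

$$\langle A,B\rangle\le\sqrt{\operatorname{rank}(B)}\,\|A\|\,\|B\|_F. \tag{3}$$

For (2), expand both matrices into rank-one terms and use $(uv^T)\circ(xy^T)=(u\circ x)(v\circ y)^T$. For (3), take a singular value decomposition $B=\sum_k s_ku_kv_k^T$. Then $\langle A,B\rangle=\sum_k s_k\,u_k^TAv_k\le\|A\|\sum_k s_k$, and Cauchy–Schwarz bounds the last sum.

Set

$$H:=\hat M_0-W\circ M,\qquad E:=Y_\Omega-W\circ M=(\mathbf 1_\Omega-W)\circ M+Z_\Omega .$$

By (2), $W\circ M$ has rank at most $r$. It is thus a competitor in (1), so $\|H-E\|_F^2\le\|E\|_F^2$. Moreover,

$$\operatorname{rank}(H)\le 2r,\qquad \operatorname{rank}(M\circ H)\le 2r^2,\qquad \|M\circ H\|_F\le\gamma\|H\|_F .$$

Expanding the square and applying (3) to each term gives

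$$\begin{aligned}
\|H\|_F^2\le 2\langle E,H\rangle&=2\langle \mathbf 1_\Omega-W,\;M\circ H\rangle+2\langle Z_\Omega,H\rangle\\
&\le\Big(2\sqrt2\,r\lambda\gamma+2\sqrt{2r}\,\|Z_\Omega\|\Big)\|H\|_F .
\end{aligned}$$

If $H=0$ there is nothing to prove. Otherwise, divide by $\|H\|_F$ and apply the following lemma. □

**Lemma 3.1.** *The inequality $\|Z_\Omega\|\le2\nu\sigma\sqrt{\log d}$ holds with probability at least $1-1/d$.*

### 3.2 Proof of Lemma 3.1

We may assume that $\sigma=1$ and $\Omega\neq\emptyset$. Let $g$ be a standard normal variable. Recall that $\mathbb E g^k$ is the number of *pairings* of $k$ objects, that is, partitions into pairs. Both equal $1\cdot3\cdots(k-1)$ for even $k$, and $0$ for odd $k$.

For an integer $p\ge1$, multiplying out the traces gives

$$2\|Z_\Omega\|^{2p}\le\operatorname{tr}\big[(Z_\Omega Z_\Omega^T)^p\big]+\operatorname{tr}\big[(Z_\Omega^TZ_\Omega)^p\big]=\sum_w\prod_{e\in\Omega}Z_e^{\,k_e(w)} .$$

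Here $w$ runs over the closed walks of length $2p$ in the graph $\Omega$, from all starting vertices, and $k_e(w)$ is the number of steps along the edge $e$, in either direction. By independence, the term indexed by $w$ has expectation $\prod_e\mathbb E g^{k_e(w)}$. This is the number of pairings of the $2p$ steps in which paired steps of $w$ use the same edge.

Now count in the other order. Fix one of the $\mathbb E g^{2p}$ pairings, and build a compatible walk step by step. There are $d$ choices of starting vertex. At the earlier step of each pair there are at most $\nu^2$ choices. At the later step there is at most one, since its edge has already been chosen. Each pairing is therefore compatible with at most $d\nu^{2p}$ walks, and

$$2\,\mathbb E\|Z_\Omega\|^{2p}\le d\,\mathbb E(\nu g)^{2p}. \tag{4}$$

This also holds for $p=0$, as $d\ge2$. For $\theta>0$, multiply (4) by $\theta^{2p}/(2p)!$ and sum over $p\ge0$. All terms are nonnegative, so

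$$\mathbb E e^{\theta\|Z_\Omega\|}\le 2\,\mathbb E\cosh(\theta\|Z_\Omega\|)\le d\,\mathbb E\cosh(\theta\nu g)=d\,e^{\theta^2\nu^2/2}.$$

Markov's inequality with $\theta=t/\nu^2$ gives $\Pr(\|Z_\Omega\|\ge t)\le d\,e^{-t^2/(2\nu^2)}$. At $t=2\nu\sqrt{\log d}$ the right-hand side is $1/d$. □
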